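# A Short Convergence Proof for Online Parameter Estimation in Dissipative McKean–Vlasov SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Sharrock, Kantas, Parpas and Pavliotis for online parameter estimation in a McKean–Vlasov equation and its interacting particle system. We assume a strongly dissipative true drift, initial moments of all orders, standard learning rates, and a smooth parametrisation which is either bounded in the parameter or has an inward-pointing gradient. One telescoping sum replaces the Poisson equation, and no cycles of stopping times are needed. The gradient of the limiting contrast, evaluated at the estimate, tends to zero in $\mathbb L^1$ as $t\to\infty$ and $N\to\infty$, taken in either order. An example shows that the unrestricted double limit can fail. Under strong concavity and a further condition on the learning rate $\gamma_t$, the mean square error is $O(\gamma_t+N^{-1})$ for independent trajectories and $O(\gamma_t+N^{-1/2})$ for interacting particles, in every dimension.

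**Key words.** McKean–Vlasov equation, online estimation, stochastic gradient ascent, synchronous coupling

## 1. Introduction

We study the estimation of $\theta_0\in\mathbb R^p$ in the McKean–Vlasov SDE on $\mathbb R^d$
$$\mathrm dx_t=B(\theta_0,x_t,\mu_t)\,\mathrm dt+\mathrm dw_t,\qquad \mu_t=\operatorname{Law}(x_t),\tag{1.1}$$
where $B(\theta,x,\mu)=b(\theta,x)+\int\phi(\theta,x,y)\,\mu(\mathrm dy)$. The associated interacting particle system (IPS) is
$$\mathrm dx^{i,N}_t=B\Big(\theta_0,x_t^{i,N},\frac1N\sum_{j=1}^N\delta_{x_t^{j,N}}\Big)\mathrm dt+\mathrm dw^i_t,\qquad i=1,\dots,N.\tag{1.2}$$
Sharrock, Kantas, Parpas and Pavliotis [1, 2] estimate $\theta_0$ by stochastic gradient ascent in continuous time. Their main online results are convergence to stationary points [1, Theorem 3] and an $\mathbb L^2$ rate under strong concavity [1, Theorem 4]. We derive both from one elementary estimate.

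### 1.1. Literature Review

The proofs in [1, 2] follow Sirignano and Spiliopoulos [5, 6]. Fluctuations of the gradient are controlled through a Poisson equation, using an extension of the regularity theory in [8]. Convergence then comes from cycles of stopping times, as in [7]. Later work treats estimators that observe only a few particles [3, 4]. We know of no earlier proof of the two theorems that avoids both tools.

Our argument draws on several known ideas.

- In discrete time, Markovian noise is often handled by freezing the iterate at one earlier time [9, 10]. This costs a logarithmic factor in the rate (see [11, Section 4.1]). We sum over all lags instead. The sum is related to the series defining perturbed test functions [12], and to decompositions used for adaptive MCMC [13].
- Using the gradient norm as a second Lyapunov function goes back at least to Bottou [14].
- The coupling and moment estimates for the data are classical [15–18]. We include their proofs.
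- The representation of the gradient through three particles underlies the estimator of [3].

### 1.2. Contributions

Under the dissipativity, regularity and learning rate assumptions of Section 3, we obtain the following.

- The dependence between the current estimate and the current data is bounded by a weighted sum of past learning rates, uniformly in $N$ (Lemma 4.3).
- Two applications of Itô's formula then give [1, Theorem 3], with the limits taken in either order, and almost sure convergence for fixed $N$.
- Under strong concavity and a further learning rate condition, a third application gives [1, Theorem 4] with a smaller error in $N$.
- The limit written "$t,N\to\infty$" in [1, Theorem 3] cannot be strengthened from an iterated limit to an unrestricted double limit.

The statements in [1] do not list their technical conditions, so we give ours in full. They do not include the degenerate or absent confinement allowed in [3]. The offline results in [1] are not considered here.

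### 1.3. Paper Organisation

Section 2 defines the estimators. Section 3 states the assumptions and results, and Section 4 proves the two theorems. Section 5 contains the counterexample, and Section 6 concludes.

### 1.4. Additional Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $\mathbb L^q(\mathbb P)$ norm, and $\mathbb W_2$ for the Wasserstein distance. The symbol $\nabla$ always acts on $\theta$, and $\nabla B$ is a $p\times d$ matrix. For a function $u$ on a Euclidean space, set
$$[u]_n=|u(0)|+\sup_{y\ne y'}\frac{|u(y)-u(y')|}{(1+|y|+|y'|)^n\,|y-y'|}.$$
Constants $C$ and exponents $n$ may change from line to line. They never depend on time, $N$ or $\theta$.

## 2. Parameter Estimation for the McKean–Vlasov SDE

Let $x_0^i\sim\mu_0$ and Brownian motions $w^i$, $i\ge1$, be mutually independent, and let $(\mathcal F_t)$ be the filtration they generate. The pair $(x_0^i,w^i)$ drives both a solution $x^i$ of (1.1) and the particle $x^{i,N}$ of (1.2). We observe $X^1,\dots,X^N$, where

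- **Case I:** $X^i=x^i$, and we set $\varepsilon_N=N^{-1}$;
- **Case II:** $X^i=x^{i,N}$, and we set $\varepsilon_N=N^{-1/2}$.

In both cases, $\mu_t^N=\frac1N\sum_j\delta_{X^j_t}$.

### 2.1. The Likelihood Function

Put $\psi(\theta,x,y)=b(\theta,x)+\phi(\theta,x,y)$ and $g(\theta,x,y)=\psi(\theta,x,y)-\psi(\theta_0,x,y)$. The drift term of the log-likelihood is
$$L(\theta,x,\mu)=-\tfrac12|B(\theta,x,\mu)-B(\theta_0,x,\mu)|^2=\iint l(\theta,x,y,z)\,\mu(\mathrm dy)\mu(\mathrm dz),$$
where $l(\theta,x,y,z)=-\frac12\langle g(\theta,x,y),g(\theta,x,z)\rangle$. With $\mu_\infty=\lim_t\mu_t$, define
$$\ell_N(\theta)=\lim_{t\to\infty}\mathbb E\,L(\theta,X^1_t,\mu^N_t),\qquad \ell(\theta)=\int L(\theta,x,\mu_\infty)\,\mu_\infty(\mathrm dx).$$
These limits are constructed in Section 4.1. The function $\ell_N\le0$ is the asymptotic log-likelihood for $N$ paths, and $\ell$ is the limiting contrast, written $\underline{\tilde{\mathcal L}}$ in [1].

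### 2.2. Online Parameter Estimation

Let $I=\{1\}$ or $I=\{1,\dots,N\}$, and let $m=|I|$. Starting from a fixed $\theta_{\rm init}\in\mathbb R^p$, the estimate evolves by
$$\mathrm d\theta^N_t=\frac{\gamma_t}{m}\sum_{i\in I}\Big[\nabla L(\theta^N_t,X^i_t,\mu^N_t)\,\mathrm dt+\nabla B(\theta^N_t,X^i_t,\mu^N_t)\,\mathrm dw^i_t\Big].\tag{2.1}$$
By symmetry, the index $1$ may be replaced by any $i$. The two cases and the two choices of $I$ give the four estimators $\theta^{[i,N]},\theta^{[N]},\theta^{i,N},\theta^N$ of [1]. We treat them together.

## 3. Main Results

We begin with the conditions on the data.

**Assumption A.** The law $\mu_0$ has moments of all orders. Equation (1.1) has a strong solution whose moments are bounded on compact time intervals.

**Assumption B.** There is $\lambda>0$ such that $\psi_0=\psi(\theta_0,\cdot,\cdot)$ satisfies, for all $x,x',y,y'$,
$$\langle x-x',\psi_0(x,y)-\psi_0(x',y')\rangle+\langle y-y',\psi_0(y,x)-\psi_0(y',x')\rangle\le-\lambda\big(|x-x'|^2+|y-y'|^2\big).$$

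This combines two standard settings (cf. [16, 17]). Suppose that, at $\theta_0$, we have $\langle x-x',b(x)-b(x')\rangle\le-\alpha|x-x'|^2$ with $\alpha>0$.

- If $|\phi(x,y)-\phi(x',y')|\le K(|x-x'|+|y-y'|)$ with $2K<\alpha$, then Assumption B holds with $\lambda=\alpha-2K$.
- If $\phi(x,y)=-\phi(y,x)$ and $\langle(x-y)-(x'-y'),\phi(x,y)-\phi(x',y')\rangle\le0$, then it holds with $\lambda=\alpha$. This includes every even convex interaction potential.

**Assumption C.** The function $\psi$ is $C^3$ in $\theta$, and $[\nabla^j\psi(\theta,\cdot)]_n\le C\omega(\theta)^n$ for $j=0,1,2,3$, where one of the following holds.

(a) $\omega\equiv1$.

(b) $\omega(\theta)=1+|\theta|$, and $|\nabla\psi(\theta,x,y)|\le C(1+|\theta|+|x|^n+|y|^n)$. Moreover, there are $\theta_*$ and $R$ such that $\langle\theta-\theta_*,\nabla L(\theta,x,\mu)\rangle\le0$ whenever $|\theta-\theta_*|\ge R$, for all $x$ and all $\mu$ with finite moments.

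Option (a) is the uniform bound of [3, Assumption 5]. Option (b) is a stability condition in the spirit of [6]. Its inward-pointing requirement holds with $\theta_*=\theta_0$ whenever $\psi$ is affine in $\theta$.

**Assumption D.** The learning rate $\gamma:[0,\infty)\to(0,\infty)$ is non-increasing, with $\int_0^\infty\gamma_t\,\mathrm dt=\infty$ and $\int_0^\infty\gamma_t^2\,\mathrm dt<\infty$.

**Theorem 3.1.** *Under Assumptions A–D, each of the four estimators satisfies the following.*

*(i) For every $N$, $\nabla\ell_N(\theta^N_t)\to0$ as $t\to\infty$, almost surely and in $\mathbb L^q$ for all $q<\infty$.*

*(ii) $\limsup_{t\to\infty}\mathbb E|\nabla\ell(\theta^N_t)|\le C\varepsilon_N$. In particular, $\lim_{N\to\infty}\limsup_{t\to\infty}\mathbb E|\nabla\ell(\theta^N_t)|=0$.*

*(iii) $\lim_{t\to\infty}\lim_{N\to\infty}\mathbb E|\nabla\ell(\theta^N_t)|=0$.*

The convergence rate needs one more condition. Write $\Phi_{s,t}=\exp(-2\eta\int_s^t\gamma_u\,\mathrm du)$.

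**Assumption E.** For some $\eta>0$, we have $\langle\theta-\theta_0,\nabla\ell(\theta)\rangle\le-\eta|\theta-\theta_0|^2$ for all $\theta$, and $\int_0^t\gamma_s^2\Phi_{s,t}\,\mathrm ds=O(\gamma_t)$.

Since $\nabla\ell(\theta_0)=0$, the first part follows from strong concavity of $\ell$, which is the property used in the proof of [1, Theorem 4]. The second part holds for $\gamma_t=c(1+t)^{-\beta}$ if $\frac12<\beta<1$, or if $\beta=1$ and $2\eta c>1$.

**Theorem 3.2.** *Under Assumptions A–E, there are constants $K_1,K_2,K_3$ such that, for all $t\ge0$ and $N\ge1$,*
$$\mathbb E|\theta^N_t-\theta_0|^2\le\Big(K_1+\frac{K_2}{m}\Big)\gamma_t+K_3\,\varepsilon_N .$$

This implies all four bounds of [1, Theorem 4]. They contain a term $\alpha(N)$ equal to $N^{-1/4}$, $N^{-1/4}\log(1+N)^{1/2}$ or $N^{-1/(2d)}$, for $d=1$, $d=2$ or $d\ge3$ respectively. In every dimension, $\varepsilon_N=o(\alpha(N))$.

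**Proposition 3.3.** *There is a model satisfying Assumptions A–D in which, for each of the four estimators, $\liminf_{N\to\infty}\mathbb E|\nabla\ell(\theta^N_{t_N})|>0$ along some sequence $t_N\to\infty$.*

## 4. Proof of Main Results

Call $F(\theta,y)$ *regular* if $[F(\theta,\cdot)]_n\le C\omega(\theta)^n$ for some $C$ and $n$. Sums and products of regular functions are regular. Hence $l$ and its first three $\theta$-derivatives are regular.

### 4.1. The Observed Processes

**Lemma 4.1.** *In both cases, the following hold.*

*(i) $\sup_{t,N}\|X^i_t\|_q<\infty$ for every $q<\infty$.*

*(ii) For $s\le t$, there is a random vector $(\tilde X^i)_{i\le N}$, independent of $\mathcal F_s$ and distributed as $(X^i_{t-s})_{i\le N}$, such that $\|X^i_t-\tilde X^i\|_2\le Ce^{-\lambda(t-s)}$.*

*(iii) $\|x^{i,N}_t-x^i_t\|_2\le CN^{-1/2}$.*

*Proof.* Write $B_0=B(\theta_0,\cdot,\cdot)$. Taking $y=y'$ in Assumption B and integrating gives
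$$\langle x-x',B_0(x,\nu)-B_0(x',\nu)\rangle\le-\lambda|x-x'|^2.\tag{4.1}$$
If $\kappa$ is a coupling of $\nu$ and $\nu'$, integrating Assumption B against $\kappa(\mathrm dx,\mathrm dx')\kappa(\mathrm dy,\mathrm dy')$ gives
$$\int\langle x-x',B_0(x,\nu)-B_0(x',\nu')\rangle\,\mathrm d\kappa\le-\lambda\int|x-x'|^2\,\mathrm d\kappa.\tag{4.2}$$
In particular, the drift of (1.2) is monotone and locally Lipschitz, so the IPS is well posed.

(i) Suppose $V\ge0$ satisfies $\mathrm dV\le(C-\lambda V)\mathrm dt+\mathrm dM$, with $M$ a continuous local martingale and $\mathrm d\langle M\rangle\le CV\mathrm dt$. For $q\ge2$, the drift of $V^q$ is at most $C_q-\lambda V^q$. Localisation then gives $\sup_t\mathbb EV_t^q\le\mathbb EV_0^q+C_q/\lambda$.

Let $\nu_t$ be the measure in the drift of the data: $\mu_t$ in Case I and $\mu^N_t$ in Case II. The preceding bound applies to $V=|X^i-X^j|^2$, by (4.1). It also applies to $V=\int|x|^2\,\mathrm d\nu_t$, by (4.2) with $\nu'=\delta_0$. The claim follows from Jensen's inequality and
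$$|X^i_t|\le\int|X^i_t-y|\,\nu_t(\mathrm dy)+\Big(\int|y|^2\,\nu_t(\mathrm dy)\Big)^{1/2}.$$

(ii) On an enlarged probability space, start the system afresh at time $s$ from new independent samples of $\mu_0$, driven by the same Brownian increments. Let $\tilde X^i$ be its state at time $t$. This has the stated law and independence.

The difference $\Delta^i$ between the old and new paths has no noise term. Apply (4.2), with $\kappa$ the joint law of the two paths in Case I and their joint empirical measure in Case II. By exchangeability, $\frac{\mathrm d}{\mathrm dt}\mathbb E|\Delta^i|^2\le-2\lambda\,\mathbb E|\Delta^i|^2$. The initial value is bounded by (i).

(iii) Now let $\Delta^i=x^{i,N}-x^i$ and $R^i=\frac1N\sum_j\psi_0(x^i,x^j)-B_0(x^i,\mu_t)$. Given $x^i$, the terms $\psi_0(x^i,x^j)-B_0(x^i,\mu_t)$ with $j\ne i$ are independent and centred. Thus $\mathbb E|R^i|^2\le C/N$. Applying (4.2) to the joint empirical measure gives
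$$\tfrac{\mathrm d}{\mathrm dt}\mathbb E|\Delta^i|^2\le-2\lambda\,\mathbb E|\Delta^i|^2+2\,\mathbb E\langle\Delta^i,R^i\rangle\le-\lambda\,\mathbb E|\Delta^i|^2+C/N .$$
Since $\Delta^i_0=0$, the claim follows. ∎

For a triple of indices $a=(i,j,j')$, let $Y^a_t=(X^i_t,X^j_t,X^{j'}_t)$. By (ii), the laws of $Y^a_t$ are Cauchy in $\mathbb W_2$. Their limit $\pi^a$ satisfies $\mathbb W_2(\operatorname{Law}(Y^a_t),\pi^a)\le Ce^{-\lambda t}$ and inherits the moment bounds. In particular, $\mu_\infty$ exists. For any two laws obeying these moment bounds, the Cauchy–Schwarz inequality gives
$$\Big|\int u\,\mathrm d\nu-\int u\,\mathrm d\nu'\Big|\le C[u]_n\,\mathbb W_2(\nu,\nu').\tag{4.3}$$

Summing over $a\in I\times\{1,\dots,N\}^2$, define
$$A_tF(\theta)=\frac1{mN^2}\sum_aF(\theta,Y^a_t),\qquad \bar AF(\theta)=\frac1{mN^2}\sum_a\int F(\theta,y)\,\pi^a(\mathrm dy).$$
The drift in (2.1) is $\gamma_tA_t\nabla l(\theta^N_t)$, and $\ell_N=\bar Al$. By dominated convergence, $\ell_N$ is $C^3$ and $|\nabla^j\ell_N|=|\bar A\nabla^jl|\le C\omega^n$ for $j\le3$. The same holds for $\ell=\int l\,\mathrm d\mu_\infty^{\otimes3}$.

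At most a fraction $3/N$ of the triples have a repeated index. For the others, $\pi^a=\mu_\infty^{\otimes3}$ in Case I, while $\mathbb W_2(\pi^a,\mu_\infty^{\otimes3})\le CN^{-1/2}$ in Case II, by (iii). Therefore (4.3) gives
$$|\nabla\ell_N(\theta)-\nabla\ell(\theta)|\le C\varepsilon_N\,\omega(\theta)^n.\tag{4.4}$$

Below, $\Lambda_t$ denotes $A_t$ applied to $(1+|y|^2)^n$, with $n$ sufficiently large. All its moments are bounded uniformly in $t$ and $N$.

### 4.2. The Estimator

**Lemma 4.2.** *Equation (2.1) has a unique global solution, and $\sup_t\omega(\theta^N_t)<\infty$ almost surely. For every $q<\infty$ and $s\le t\le s+1$,*
$$\|\omega(\theta^N_t)\|_q\le C,\qquad\|\theta^N_t-\theta^N_s\|_q\le C\gamma_s .$$

*Proof.* The coefficients are locally Lipschitz in $\theta$, so there is a unique solution up to an explosion time. Under C(a), they are bounded uniformly in $\theta$ by $C\Lambda_t$. Hence there is no explosion, and the claims about $\omega$ are trivial.

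Under C(b), take $V(\theta)=(|\theta-\theta_*|^2-R^2)_+^q$ with $q\ge3$. Then $\langle\nabla V,A_t\nabla l\rangle\le0$. The second-order Itô term is at most $C\gamma_t^2(1+|\theta|)^{2q-2}(1+|\theta|^2+\Lambda_t)$. Young's inequality gives
$$\mathrm dV(\theta^N_t)\le C\gamma_t^2\big(1+V(\theta^N_t)+\Lambda_t^q\big)\mathrm dt+\mathrm dM_t,$$
with $M$ a local martingale. Let $\tau_r$ be the exit time from the ball of radius $r$. Since $\int\gamma^2<\infty$, Grönwall's inequality bounds $\mathbb EV(\theta^N_{t\wedge\tau_r})$ uniformly in $t$, $r$ and $N$. Thus $\mathbb P(\tau_r<\infty)\to0$ as $r\to\infty$, and Fatou's lemma gives the moment bound.

In both cases, the bracketed coefficients in (2.1) now have bounded moments of all orders. The increment bound follows from the Minkowski and Burkholder–Davis–Gundy inequalities. ∎

### 4.3. Decoupling the Estimator from the Data

The next lemma is the main step. Set
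$$\bar\gamma_t=\sum_{k\ge0}e^{-\lambda k}\,\gamma_{(t-k)_+}\ \ge\ \gamma_t .$$

**Lemma 4.3.** *If $F$ is $C^1$ in $\theta$, and $F$ and $\nabla F$ are regular, then*
$$\big|\mathbb E\,A_tF(\theta^N_t)-\mathbb E\,\bar AF(\theta^N_t)\big|\le C\bar\gamma_t .$$

*Proof.* It suffices to treat one triple, whose index we omit. Let $U$ be an $\mathcal F_s$-measurable random function of $y$, with $s\le t$. We claim that
$$\Big|\mathbb E\,U(Y_t)-\mathbb E\int U\,\mathrm d\pi\Big|\le Ce^{-\lambda(t-s)}\,\big\|[U]_n\big\|_4.\tag{4.5}$$
By Hölder's inequality, replacing $Y_t$ by the triple $\tilde Y$ from Lemma 4.1(ii) costs at most the right-hand side. By independence, $\mathbb E\,U(\tilde Y)=\mathbb E\int U\,\mathrm d\operatorname{Law}(Y_{t-s})$. Then (4.3) proves the claim.

Now put $t_k=(t-k)_+$ and telescope:
$$F(\theta^N_t,\cdot)=F(\theta_{\rm init},\cdot)+\sum_{0\le k<t}U_k,\qquad U_k=F(\theta^N_{t_k},\cdot)-F(\theta^N_{t_{k+1}},\cdot).$$
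The function $U_k$ is $\mathcal F_{t-k}$-measurable. Regularity of $\nabla F$ and Lemma 4.2 give $\|[U_k]_n\|_4\le C\gamma_{t_{k+1}}$. Applying (4.5) to each term bounds the total error by
$$Ce^{-\lambda t}+C\sum_{0\le k<t}e^{-\lambda k}\gamma_{t_{k+1}}\le C\bar\gamma_t .\qquad∎$$

We record two consequences. First, let $f\in C^2(\mathbb R^p)$, with $f$, $\nabla f$ and $\nabla^2f$ bounded by $C\omega^n$. Itô's formula and Lemma 4.2 give
$$\mathrm df(\theta^N_t)=\gamma_t\langle\nabla f,A_t\nabla l\rangle(\theta^N_t)\,\mathrm dt+\gamma_t^2r_t\,\mathrm dt+\mathrm dM_t,\tag{4.6}$$
where $\mathbb E|r_t|\le C/m$ and $M$ is an $\mathbb L^2$-bounded martingale. Lemma 4.3 with $F=\langle\nabla f,\nabla l\rangle$ then yields, for almost every $t$,
$$\Big|\frac{\mathrm d}{\mathrm dt}\mathbb Ef(\theta^N_t)-\gamma_t\,\mathbb E\langle\nabla f,\nabla\ell_N\rangle(\theta^N_t)\Big|\le C\gamma_t\bar\gamma_t+\frac{C\gamma_t^2}{m}.\tag{4.7}$$

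Second, the error $\gamma\bar\gamma$ integrates like $\gamma^2$. For any fixed $\eta\ge0$,
$$\int_0^t\gamma_s\bar\gamma_s\Phi_{s,t}\,\mathrm ds\le C\Big(\Phi_{0,t}+\int_0^t\gamma_s^2\Phi_{s,t}\,\mathrm ds\Big).\tag{4.8}$$
Indeed, with $s'=(s-k)_+$, monotonicity of $\gamma$ gives
$$\gamma_s\gamma_{s'}\Phi_{s,t}\le\gamma_{s'}^2\Phi_{s',t}\exp\Big(2\eta\int_0^k\gamma_u\,\mathrm du\Big).$$
The exponential is at most $Ce^{\lambda k/2}$, since $\gamma_u\to0$. The integral of $\gamma_{s'}^2\Phi_{s',t}$ over $s\in[0,t]$ is at most $k\gamma_0^2\Phi_{0,t}+\int_0^t\gamma_s^2\Phi_{s,t}\,\mathrm ds$. Multiplying by $e^{-\lambda k}$ and summing proves (4.8). Taking $\eta=0$ shows that $\int_0^\infty\gamma_t\bar\gamma_t\,\mathrm dt<\infty$.

### 4.4. Proof of Theorem 3.1

**(i)** Let $u=|\nabla\ell_N|^2$. Integrating (4.7) with $f=\ell_N\le0$ gives
$$\int_0^\infty\gamma_t\,\mathbb Eu(\theta^N_t)\,\mathrm dt<\infty.\tag{4.9}$$
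Lemma 4.3 with $F=u(\theta)(1+|y|^2)^n$ gives $\mathbb E[u(\theta^N_t)\Lambda_t]\le C\,\mathbb Eu(\theta^N_t)+C\bar\gamma_t$. Hence
$$\int_0^\infty\gamma_t\,u(\theta^N_t)\Lambda_t\,\mathrm dt<\infty\quad\text{almost surely.}$$

Now take $f=u^2$ in (4.6). The first integrand is bounded in absolute value by $C\omega(\theta^N_t)^n\gamma_tu(\theta^N_t)\Lambda_t$. This is almost surely integrable on $[0,\infty)$, because $\sup_t\omega(\theta^N_t)<\infty$. The other two terms also converge almost surely as $t\to\infty$.

Thus $u(\theta^N_t)$ has an almost sure limit. By (4.9) and $\int\gamma=\infty$, that limit is zero. The moment bounds in Lemma 4.2 give convergence in every $\mathbb L^q$.

**(ii)** By (4.4) and Lemma 4.2, $\mathbb E|\nabla\ell(\theta^N_t)|\le\mathbb E|\nabla\ell_N(\theta^N_t)|+C\varepsilon_N$. Apply (i).

**(iii)** We apply (i) to the estimator with $N=\infty$, defined as follows.

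- If $I=\{1\}$, let $\theta^\infty$ solve (2.1) with $(x^1_t,\mu_t)$ in place of $(X^1_t,\mu^N_t)$. Let $A^\infty_t$ be integration against $\delta_{x^1_t}\otimes\mu_t\otimes\mu_t$.
- If $I=\{1,\dots,N\}$, let $A_t^\infty$ be integration against $\mu_t^{\otimes3}$. Let $\theta^\infty$ solve $\mathrm d\theta^\infty_t=\gamma_tA_t^\infty\nabla l(\theta^\infty_t)\,\mathrm dt$ from $\theta_{\rm init}$.

In either case, $\theta^\infty$ is independent of the paths that have been integrated out. Therefore $\mathbb EA^\infty_tF(\theta^\infty_t)=\mathbb EF(\theta^\infty_t,x^1_t,x^2_t,x^3_t)$. The proofs of Lemmas 4.2 and 4.3 and of (i) apply unchanged, using this single triple and $\ell$ in place of $\ell_N$. Hence $\mathbb E|\nabla\ell(\theta^\infty_t)|\to0$.

By uniform integrability, it remains to show that $D_t=\theta^N_t-\theta^\infty_t\to0$ in probability for fixed $t$. Itô's formula and the mean value theorem give
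$$\mathrm d|D_s|^2\le(a_s|D_s|^2+e_s)\,\mathrm ds+\mathrm dM_s,$$
where $M$ is a local martingale and
$$a_s=C\big(\omega(\theta^N_s)+\omega(\theta^\infty_s)\big)^n\Lambda_s,\qquad e_s=C\big|(A_s-A_s^\infty)\nabla l(\theta^\infty_s)\big|^2+CQ_s.$$
For $I=\{1\}$, the noise contributes $Q_s=|\nabla B(\theta^\infty_s,X^1_s,\mu^N_s)-\nabla B(\theta^\infty_s,x^1_s,\mu_s)|^2$. For the averaged estimator, it contributes $Q_s=N^{-2}\sum_i|\nabla B(\theta^N_s,X^i_s,\mu^N_s)|^2$, which has mean $O(1/N)$.

All moments of $a_s$ and $e_s$ are bounded uniformly in $s$ and $N$. Moreover, $\mathbb Ee_s\to0$. To see this, use Lemma 4.1(iii) and Hölder's inequality to replace each $X^i$ by $x^i$ in the two squared differences. Then condition on $(x^1_0,w^1)$, which fixes $\theta^\infty_s$, and expand the squares. By independence, all but a fraction $O(1/N)$ of the terms have mean zero.

Consequently,
$$\mathbb E\Big[e^{-\int_0^ta_s\mathrm ds}\,|D_t|^2\Big]\le\int_0^t\mathbb Ee_s\,\mathrm ds\longrightarrow0 .$$
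Since $\int_0^ta_s\,\mathrm ds$ is bounded in $\mathbb L^1$, we conclude that $D_t\to0$ in probability. ∎

### 4.5. Proof of Theorem 3.2

Under C(a), $\nabla\ell$ is bounded, which contradicts Assumption E. Hence C(b) holds, and we may take $f=|\theta-\theta_0|^2$ in (4.7). Put $v_t=\mathbb E|\theta^N_t-\theta_0|^2$. Assumption E, (4.4) and Lemma 4.2 give
$$v_t'\le-2\eta\gamma_tv_t+C\varepsilon_N\gamma_t+C\gamma_t\bar\gamma_t+\frac{C\gamma_t^2}{m}.$$
Integrate, using (4.8) and $\int_0^t\gamma_s\Phi_{s,t}\,\mathrm ds\le1/(2\eta)$, to obtain
$$v_t\le C\Phi_{0,t}+\Big(C+\frac Cm\Big)\int_0^t\gamma_s^2\Phi_{s,t}\,\mathrm ds+C\varepsilon_N .$$
The integral is at most $C\gamma_t$ by Assumption E. So is $\Phi_{0,t}$, because $\gamma_1^2\Phi_{0,t}\le\int_0^1\gamma_s^2\Phi_{s,t}\,\mathrm ds$ for $t\ge1$, and $\gamma_t\ge\gamma_1$ for $t\le1$. ∎

## 5. An Example: Failure of the Double Limit

We prove Proposition 3.3 by starting at an unstable stationary point, which the estimator leaves at a time that grows with $N$. Take $d=2$, $p=1$, $\theta_0=0$, $\theta_{\rm init}=\pi$, $\gamma_t=(1+t)^{-1}$ and $\mu_0=\mathcal N(0,\frac16\mathrm{Id})$. Let
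$$b(\theta,x)=-3x+(1-\cos\theta,\ 0),\qquad\phi(\theta,x,y)=(0,\ \sin\theta\,\sin y_1).$$
Assumptions A, B, C(a) and D hold. In both cases, the data are independent stationary Ornstein–Uhlenbeck processes, and $\ell(\theta)=-\frac12(1-\cos\theta)^2$.

Set $S_t=\int\sin y_1\,\mu^N_t(\mathrm dy)$. Then $|S_t|\le1$, $\mathbb ES_t^2=c_0/N$ with $c_0>0$, and $\mathbb ES_t^4\le3/N^2$. The process $z_t=\theta^N_t-\pi$ starts at zero. It has drift $\gamma_th$ and quadratic variation $\gamma_t^2\sigma^2\,\mathrm dt$, where
$$h=\sin z\,\big(1+(1-S^2)\cos z\big),\qquad\sigma^2=\frac{\sin^2z+S^2\cos^2z}{m}.$$
The inequality $z\sin z\ge z^2-z^4/6$, applied at $z$ and $2z$, gives $z\,\ell'(\pi+z)\ge2z^2-z^4$. Consequently,
$$2z^2-z^4-S^2z^2\le zh\le2z^2,\qquad \frac{S^2}{m}\le\sigma^2\le\frac{z^2+S^2}{m}.$$

Put $\rho_t=(1+t)^2/\sqrt{mN}$. Itô's formula and the upper bounds give
$$(\mathbb Ez_t^4)'\le(8\gamma_t+9\gamma_t^2)\,\mathbb Ez_t^4+\frac{9\gamma_t^2}{(mN)^2},$$
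so $\mathbb Ez_t^4\le C\rho_t^4$. The lower bounds then give
$$\big(\rho_t^{-2}\,\mathbb Ez_t^2\big)'\ge c_0(1+t)^{-6}-C\gamma_t\big(\rho_t^2+N^{-1}\big).$$
Thus there is $c_1>0$ such that, for $t\ge1$,
$$\mathbb Ez_t^2\ge\rho_t^2\Big(c_1-C\rho_t^2-\frac{C\log(1+t)}{N}\Big).$$

Fix a small $\delta>0$ and, for large $N$, define $t_N$ by $\rho_{t_N}=\delta$. Then $t_N\to\infty$ and $\log(1+t_N)\le\log N$. For large $N$,
$$\mathbb E\big[z_{t_N}\ell'(\theta^N_{t_N})\big]\ge2\,\mathbb Ez_{t_N}^2-\mathbb Ez_{t_N}^4\ge c_1\delta^2 .$$
Since $\|z_{t_N}\|_2\le C\delta$, the Cauchy–Schwarz inequality gives $\|\ell'(\theta^N_{t_N})\|_2\ge c_2\delta$ for some $c_2>0$. Finally, $|\ell'|\le2$, so $\mathbb E|\ell'(\theta^N_{t_N})|\ge c_2^2\delta^2/2$. ∎

## 6. Conclusions

Both convergence theorems follow from one observation. The change in the estimate made $k$ time units ago has size $O(\gamma_{t-k-1})$, and its dependence on the present data decays like $e^{-\lambda k}$. Summing these contributions gives Lemma 4.3, after which Itô's formula suffices.

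Dissipativity enters only through well-posedness and Lemma 4.1. The argument therefore applies to any other well-posed model satisfying that lemma and the remaining assumptions.
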